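# Learning Sparse AMP Chain Graphs Requires Conditioning Sets of Quadratic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of learning a chain graph with $n$ nodes and degree at most $d\ge4$ under the Andersson-Madigan-Perlman (AMP) interpretation and the faithfulness assumption. We prove that conditioning sets of size $(d-1)^2$ are necessary and sufficient. Our algorithm attains this size with $O(n^{d+2})$ independence tests. Peña's algorithm may need $\Omega(n^{(d-1)^2})$ tests, and every algorithm with bounded conditioning sets needs $\Omega(n^d)$. We also show that abandoning independence tests does not remove the quadratic growth: The marginals over $\lfloor (d+1)^2/4\rfloor$ variables do not determine the adjacencies and, for variables with $r$ states, learning requires $r^{\Theta(d^2)}$ samples even under strong faithfulness.

## 1 Introduction

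This paper asks how far the algorithm of Peña (2012) for learning AMP chain graphs (CGs) can be improved on sparse graphs. We consider the number of independence tests, their *order* (the size of the conditioning set), and the sample size.

For Bayesian networks of degree $d$, the PC algorithm performs $O(n^{d+2})$ tests of order at most $d$ (Spirtes et al., 1993). For CGs under the Lauritzen-Wermuth-Frydenberg (LWF) interpretation, order $d+1$ suffices: Two non-adjacent nodes are separated by the boundary of one of them, and the complexes are found by adding one node to a separator (Ma et al., 2008). Peña's algorithm, in contrast, conditions on the parents of the neighbors of a node, and so on up to about $d^2$ nodes. This raises both the order of the tests and the exponent of their number. We show that the first cost is unavoidable and the second is not.

- The least order that suffices is exactly $(d-1)^2$ (Theorems 1 and 2).
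- At that order, $O(n^{d+2})$ tests suffice and $\Omega(n^d)$ are necessary. Peña's algorithm needs $n^{\Omega(d^2)}$ tests, as does every algorithm that chooses its tests in advance (Theorems 1 and 3).
- For discrete data, every method must examine more than $d^2/4$ variables jointly, and needs a correspondingly large sample (Theorems 4 and 5).

Javidian et al. (2020) give algorithms for finding minimal separators in AMP CGs, order-independent versions of Peña's algorithm, and a decomposition based learner that starts from an undirected independence graph. To our knowledge, neither the optimal order nor the number of tests needed at bounded order was known for AMP CGs. The closest work is that of Korhonen et al. (2024) on Markov networks, where the order needed never exceeds $d$. We borrow two of their arguments: hiding an edge between well connected nodes, and relabeling a graph at random. Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) study what tests of bounded order reveal about a Bayesian network.

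Section 2 fixes the notation. Section 3 describes our algorithm, and Sections 4 and 5 prove its correctness and the lower bounds on tests. Section 6 treats arbitrary learning methods. Section 7 discusses what remains open.

## 2 Preliminaries

We follow the notation of Peña (2012). Graphs and distributions are defined over a set $V$ of $n$ nodes, and a node is identified with the set containing only it. A CG has directed and undirected edges and no semidirected cycle. We write $pa_G$, $ne_G$ and $ad_G$ for parents, neighbors (through undirected edges) and adjacent nodes. The component $co_G(A)$ consists of $A$ and the nodes joined to it by undirected paths. The *degree* of $G$ is $\max_A|ad_G(A)|$. Throughout, $d\ge4$ is fixed, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$, except when these symbols appear in an exponent.

A route may repeat nodes, whereas a path may not. An occurrence of $B$ in a route is *head-no-tail* if it has the form $A\to B\leftarrow C$, $A\to B-C$ or $A-B\leftarrow C$. A route is *$Z$-open* if its head-no-tail occurrences are in $Z$ and all its other occurrences are outside $Z$. For disjoint sets $X$, $Y$ and $Z$, we write $X\perp_G Y|Z$ if no $Z$-open route joins $X$ and $Y$. A distribution $p$ is *faithful* to $G$ if its conditional independences $X\perp_p Y|Z$ are exactly these separations.

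If $A$ and $C$ are non-adjacent and $B$ is head-no-tail in the route $A,B,C$, then $(\{A,C\},B)$ is a *triplex*. CGs with the same adjacencies and triplexes are *triplex equivalent*. To *learn* $G$ is to return a CG that is triplex equivalent to it. A *test* asks whether $A\perp_p B|S$ for two nodes $A$ and $B$, and its order is $|S|$.

We use three known facts.

- **F1.** Every CG has a faithful Gaussian distribution (Levitz et al., 2001, Theorem 6.1). In particular, separation satisfies weak union.
- **F2.** Non-adjacent nodes $A$ and $B$ in different components are separated by $pa_G(A)$ or by $pa_G(B)$ (Peña, 2012, proof of Lemma 2).
- **F3.** Suppose that we know the adjacencies of $G$ and, for all non-adjacent $A$ and $C$, a set $S_{AC}$ with this property: A node $B$ adjacent to both is outside $S_{AC}$ iff $(\{A,C\},B)$ is a triplex. Then, the second phase of Peña's algorithm learns $G$ without further tests (Peña, 2012, Theorem 1; see also Peña, 2014). Every separator of $A$ and $C$ has the property, and that phase uses nothing else about $S_{AC}$.

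## 3 The Algorithm

The algorithm is given in Table 1. To *try* a set $S$ for $A$ and $B$ means the following. If $A-B$ is in the current graph $H$ and $A,B\notin S$, we test $A\perp_p B|S$. If the independence holds, we remove the edge and set $S_{AB}=S_{BA}=S$.

The large separators that we need consist of at most $d$ nodes, their parents, and the parents of $A$. So, we first compute for every node a list of bounded size that contains its parents (lines 3-9). Afterwards, only $d$ nodes of a separator have to be guessed (line 10). Some non-adjacent pairs may survive this search. Lines 11-15 identify them by counting adjacencies and by tests of order two.

**Table 1: The algorithm.**

Input: An integer $d\ge4$ and a distribution $p$ faithful to an unknown CG $G$ of degree at most $d$.
Output: A CG that is triplex equivalent to $G$.

| Line | Instruction |
|--:|:--|
| 1 | Start with the complete undirected graph $H$ |
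| 2 | For each pair of nodes, try every $S$ with $\lvert S\rvert\le d$; let $H_0$ be a copy of the resulting graph |
| 3 | For each node $A$, run lines 4-9 |
| 4 | $\quad$ If $\lvert ad_H(A)\rvert<2d$, then set $L(A)=ad_H(A)$ and go to the next node |
| 5 | $\quad$ Select $Q\subseteq ad_H(A)$ with $\lvert Q\rvert=2d$ |
| 6 | $\quad$ For each $X\in Q$, let $M(X)$ consist of $d+1$ nodes of $ad_H(A)\setminus X\setminus ad_{H_0}(X)$, or of all of them if there are fewer |
| 7 | $\quad$ For each $X\in Q$, $Y\in M(X)$, $B\in\{X,Y\}$, $S'\subseteq S_{XY}$ and $S''\subseteq V$ with $\lvert S''\rvert\le d$, try $S'\cup S''$ for $A$ and $B$ |
| 8 | $\quad$ If line 7 removed an edge, then return to line 4 |
| 9 | $\quad$ Set $L(A)=\bigcup_{X\in Q}\bigcup_{Y\in M(X)}(Y\cup S_{XY})$ |
| 10 | For each ordered pair $A,B$ and each $C\subseteq V$ with $\lvert C\rvert\le d$, try every $S\subseteq C\cup\bigcup_{X\in A\cup C}L(X)$ with $\lvert S\rvert\le(d-1)^2$ |
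| 11 | Let $D=\{A:\lvert ad_H(A)\rvert>d\}$ |
| 12 | For each $A\in D$, run lines 13-14 |
| 13 | $\quad$ If $\lvert ad_H(A)\setminus D\rvert=d$, then mark every edge between $A$ and $D$ |
| 14 | $\quad$ Otherwise, write $ad_H(A)\cap D=\{X,Y\}$ and select $T\in ad_H(A)\setminus D$; mark $A-Y$ if $T\perp_p X\mid A\cup Y$, and mark $A-X$ if not |
| 15 | Remove each marked edge $A-B$, and set $S_{AB}=S_{BA}=V\setminus A\setminus B$ |
| 16 | Direct the edges of $H$ as in F3 |

## 4 Correctness of the Algorithm

We begin by describing the separators within a component. Let $A$ and $B$ be distinct nodes of the same component. A *cut* for them is a set $C\subseteq co_G(A)\setminus A\setminus B$ that meets every undirected path between them. A set $Z$ *closes* a node $X$ if $X\cup pa_G(X)\subseteq Z$.

Consider an undirected path none of whose internal nodes is closed by $Z$. Replace each internal node $X\in Z$ with $X\leftarrow P\to X$, where $P\in pa_G(X)\setminus Z$. We call the resulting route a *$Z$-bypass*. Its first and last edges are undirected, and each of its internal occurrences is head-no-tail iff it is in $Z$. This device is familiar from the path formulation of AMP separation (Levitz et al., 2001; Javidian et al., 2020). Part (ii) below is a variant of condition C1 of Peña (2012).

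**Lemma 1.** *Let $A$ and $B$ be distinct nodes of the same component.*

*(i) If $A\perp_G B|Z$, then the nodes of $co_G(A)$ closed by $Z$ form a cut for $A$ and $B$.*

*(ii) If $C$ is a cut for $A$ and $B$, then $A\perp_G B|C\cup pa_G(C)\cup pa_G(A)$.*

*Proof.* If (i) failed, there would be a $Z$-bypass from $A$ to $B$, and it would be $Z$-open.

For (ii), let $Z$ be the conditioning set, and assume that $\rho$ is a $Z$-open route from $A$ to $B$. First, $\rho$ never moves along an edge $X\to Y$ with $X\in co_G(A)$. Indeed, neither $Y$ nor any node reached from it by a directed path is in $Z\cup B$, because $G$ has no semidirected cycle. A node outside $Z$ that is entered through an arrowhead must be left through an outgoing arrow. So, $\rho$ would never reach $B$.

Let $U$ consist of $A$ and the nodes joined to it by undirected paths that avoid $C$. Then, $U\cap(Z\cup B)=\emptyset$. Consider the first edge by which $\rho$ leaves $U$, say from $X$ to $Y$. All the preceding edges are undirected.

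**Case 1.** The edge is $X\leftarrow Y$. Then, it is the first edge of $\rho$, since otherwise $X$ would be head-no-tail and outside $Z$. Thus, $Y\in pa_G(A)\subseteq Z$.

**Case 2.** The edge is $X-Y$. Then, $Y\in C\subseteq Z$. So, the next edge is $Y\leftarrow P$ for some $P\in pa_G(C)\subseteq Z$.

In both cases, an occurrence of a node in $Z$ is the tail of an arrow of $\rho$. That occurrence is not head-no-tail, which is a contradiction. $\square$

The next lemma is the reason for line 7. A separator of two nodes either contains the parents of a third node of their component, or helps to separate that node from one of the two.

**Lemma 2.** *Let $A$, $X$ and $Y$ be distinct nodes of the same component, and let $X\perp_G Y|S$. Then, $pa_G(A)\subseteq S$, or $A\perp_G B|S'\cup pa_G(A)$ for some $B\in\{X,Y\}$ and $S'\subseteq S$.*

*Proof.* By Lemma 1(i), the set $C$ of nodes of $co_G(A)$ closed by $S$ is a cut for $X$ and $Y$. If $A\in C$, then $pa_G(A)\subseteq S$. Otherwise, $C$ is a cut for $A$ and $X$ or for $A$ and $Y$, since an undirected route from $X$ to $Y$ through $A$ must meet $C$. Apply Lemma 1(ii) with $S'=C\cup pa_G(C)$. $\square$

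By faithfulness, lines 2-10 never remove an edge between nodes that are adjacent in $G$. By F2, two nodes in different components are adjacent in $H_0$ iff they are adjacent in $G$.

**Lemma 3.** *Every list satisfies $pa_G(A)\subseteq L(A)$ and $|L(A)|\le2d(d+1)^2$.*

*Proof.* This is clear if $L(A)$ is set in line 4, so assume that it is set in line 9. The sets $S_{XY}$ used there were found in line 2. They have at most $d$ nodes, which gives the bound on the size.

Let $P\in pa_G(A)$. At most $d$ nodes of $ad_H(A)$ are outside $co_G(A)$, and at most $d-1$ are adjacent to $P$ in $G$. Hence, some $X\in Q$ is in $co_G(A)$ and is not adjacent to $P$ in $G$. Then, $P\in ad_H(A)\setminus X\setminus ad_{H_0}(X)$.

If $P\in M(X)$, then $P\in L(A)$. If not, then $|M(X)|=d+1$ and, thus, some $Y\in M(X)$ is in $co_G(A)$. The last execution of line 7 removed neither $A-X$ nor $A-Y$, although it included the choice $S''=pa_G(A)$. By Lemma 2, $pa_G(A)\subseteq S_{XY}\subseteq L(A)$. $\square$

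Consider now $H$ after line 10. Call an edge $A-B$ of $H$ *false* if $A$ and $B$ are not adjacent in $G$. Its ends are then in the same component. Define the *weight* of a node as $w(X)=1+|pa_G(X)|$, and that of a set as the sum of the weights of its nodes. By Lemmas 1(ii) and 3, a false edge $A-B$ satisfies

$$|pa_G(A)|+w(C)>(d-1)^2\quad\text{for every cut $C$ for $A$ and $B$ with $|C|\le d$,}\tag{1}$$

because otherwise line 10 would have removed it.

One such cut is the set $C_{AB}\subseteq ne_G(A)$ of the second nodes of the undirected paths from $A$ to $B$. An internal node of an undirected path has at least two neighbors. Thus, its weight is at most $d-1$, and equality implies that it has exactly two neighbors.

**Lemma 4.** *If $A-B$ is false, then $|ad_G(A)|=d$, $ad_G(A)=pa_G(A)\cup C_{AB}$ and $w(A)\le2$. In particular, $A$ has no children, and $D$ is the set of ends of the false edges.*

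*Proof.* Let $a=|pa_G(A)|$ and $c=|C_{AB}|$. By (1), $a+(d-1)c>(d-1)^2$. So, $a+c\ge d$, which gives the first two claims. Substituting $c=d-a$ gives $a(d-2)<d-1$ and, thus, $a\le1$. Finally, an end of a false edge has more than $d$ adjacent nodes in $H$, whereas any other node has at most $d$. $\square$

**Lemma 5.** *Let $A,N\in D$ be adjacent in $G$. Then, there is exactly one false edge $A-B$ at $A$, $ad_H(A)\cap D=\{N,B\}$, and $|ad_H(A)\setminus D|=d-1$. Moreover, every $T\in ad_H(A)\setminus D$ satisfies $T\perp_G N|A\cup B$ and $T\not\perp_G B|A\cup N$.*

*Proof.* Let $A-B$ be any false edge at $A$, and let $a=|pa_G(A)|$. By Lemma 4, $N$ has no children, so $N\in C_{AB}$. By (1),

$$a+w(N)+(d-1-a)(d-1)>(d-1)^2,$$

that is, $w(N)>a(d-2)$. Since $w(N)\le2$ and $d\ge4$, we get $a=0$. Exchanging the roles of $A$ and $N$ shows that $N$ has no parents either.

Now, (1) forces each of the other $d-1$ neighbors of $A$ to have weight $d-1$, and so $w(C_{AB})=(d-1)^2+1$. No node of weight $d-1$ is in $D$, by Lemma 4. Therefore, these neighbors form $ad_H(A)\setminus D$.

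Let $T$ be one of them, and take a path $A-T_1-\dots-T_s-B$ with $T_1=T$. We claim that every $T_i$ has weight $d-1$. Otherwise, let $T_j$ be the first with smaller weight. The nodes $T_1,\dots,T_{j-1}$ have exactly two neighbors each. So, every undirected path from $A$ to $B$ that starts with $A-T$ passes through $T_j$. Then, $(C_{AB}\setminus T)\cup T_j$ is a cut of weight at most $(d-1)^2$, which contradicts (1).

Hence, the nodes $T_i$ are outside $D$ and have no neighbors except those next to them in the path. It follows that $B$ is the first node of $D$ met when following undirected edges away from $A$ through $T$. So, $B$ is unique. It also follows that $T_1-\dots-T_s-B$ is $(A\cup N)$-open, and that $\{A,B\}$ is a cut for $N$ and $T$.

Finally, delete $A$ and $B$ from their component. Then, $\{T_1,\dots,T_s\}$ is one of the connected pieces left, and $T$ is the only neighbor of $A$ in it. Since this holds for every $T$, the $d$ neighbors of $A$ lie in different pieces. Each of these pieces contains a neighbor of $B$, because $ne_G(A)=C_{AB}$. So, $B$ has $d$ neighbors and no parents. As $A$, $B$ and $N$ have no parents, Lemma 1(ii) gives $N\perp_G T|A\cup B$. $\square$

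**Theorem 1.** *The algorithm learns $G$ with $O(n^{d+2})$ tests of order at most $(d-1)^2$.*

*Proof.* Let $A\in D$. If $A$ is adjacent in $G$ to no node of $D$, then line 13 marks exactly the false edges at $A$, by Lemma 4. Otherwise, line 14 is well defined and does the same, by Lemma 5. So, $H$ has the adjacencies of $G$ after line 15.

The ends of a false edge $A-B$ have no children, so there is no triplex $(\{A,B\},X)$. Thus, the sets defined in line 15 have the property in F3. The other sets $S_{AB}$ are separators. By F3, the output is correct.

Line 2 performs $O(n^{d+2})$ tests. Line 7 performs $O(n^d)$ tests, and it runs at most $n+\binom n2$ times because every repetition follows the removal of an edge. Line 10 performs $O(n^{d+2})$ tests by Lemma 3, and line 14 at most $n$ in total. The tests outside line 10 have order at most $2d\le(d-1)^2$. $\square$

## 5 Optimality of the Algorithm

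By F1, it suffices in this section to construct graphs. We pad them with isolated nodes when needed. A parent is *private* if it is adjacent only to its one child.

**Lemma 6.** *Let $G'$ result from adding to $G$ an edge $A-B$ within a component. If $G$ has a $Z$-bypass from $A$ to $B$, then $G$ and $G'$ have the same separations given $Z$.*

*Proof.* A $Z$-open route in $G$ is $Z$-open in $G'$. Conversely, take a $Z$-open route in $G'$ and replace each traversal of $A-B$ with the bypass. The bypass starts and ends with undirected edges, so every original occurrence keeps its status. The result is a $Z$-open route in $G$. $\square$

**Theorem 2.** *For $n\ge(d-1)^2+2$, there are two CGs of degree $d$ that have different adjacencies but agree on all the tests of order less than $(d-1)^2$.*

*Proof.* Let $G$ have the edges $A-N_i-B$ for $1\le i\le d-1$, and give each $N_i$ exactly $d-2$ private parents. Let $G'$ result from adding $A-B$. Both graphs have degree $d$. The $d-1$ sets $N_i\cup pa_G(N_i)$ are disjoint and have size $d-1$. So, a set $Z$ with $|Z|<(d-1)^2$ fails to close some $N_i$, and Lemma 6 applies. $\square$

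Thus, the order in Theorem 1 cannot be lowered. We turn to the number of tests. Part (iii) below raises the exponent of about $d/2$ obtained by Korhonen et al. (2024) to $d$, by applying their relabeling argument to an expander.

**Theorem 3.** *The following bounds hold in the worst case over the CGs of degree at most $d$.*

*(i) The algorithm of Peña (2012) performs $\Omega(n^{(d-1)^2})$ tests.*

*(ii) A correct deterministic algorithm that chooses its tests before seeing any answer performs $\Omega(n^{(d-1)(d-2)+2})$ tests, whatever their order.*

*(iii) An algorithm, possibly randomized, that uses tests of order at most $k\ge1$ and succeeds with probability at least $2/3$ performs $\Omega((n/k)^d)$ tests.*

*Proof.* (i) Let $t=\lfloor n/(d-1)^2\rfloor$. Take $d$ disjoint paths $R_{i1}-\dots-R_{it}$, and give each $R_{ij}$ exactly $d-3$ private parents. Add nodes $A_1,\dots,A_t$ and the edges $A_j-R_{ij}$ for all $i$ and $j$. This CG has degree $d$ and $t(d-1)^2$ nodes.

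By Lemma 1(i), a separator of $A_j$ and $A_{j'}$ closes a node in each of the $d$ paths. So, it has at least $d(d-2)$ nodes. Peña's algorithm proceeds by increasing order. Hence, the nodes $A_j$ stay pairwise adjacent throughout its pass of order $l=d(d-2)-1$. In that pass, each pair of them is tested given every $l$ of the others. This makes $\binom t2\binom{t-2}l=\Omega(n^{(d-1)^2})$ tests.

(ii) Let $A$ and $B$ have $d-2$ common neighbors $N_i$, each with $d-2$ private parents. Let $S$ consist of these neighbors and parents, so that $|S|=(d-1)(d-2)$. Arrange all the other nodes in a path $E_1\to E_2\to\cdots$, and add $A\to E_1\leftarrow B$. Call this graph $G$, and let $G'$ result from adding $A-B$. Both have degree $d$.

By Lemma 6, they can only disagree on a test whose conditioning set $Z$ contains $S$. Suppose that the tested pair is $X,E_j$, where $X$ is $A$, $B$ or an earlier $E_i$. In both graphs, this pair is separated iff $Z$ meets the interior of the directed path from $X$ to $E_j$. Suppose instead that the pair is $A,B$ and $Z\ne S$. If $E_j$ is the first node of the path that is in $Z$, then $A\to\dots\to E_j\leftarrow\dots\leftarrow B$ is $Z$-open in both graphs.

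So, $A\perp_p B|S$ is the only test that can distinguish $G$ from $G'$. Since the labels are arbitrary, the algorithm must perform every test of order $(d-1)(d-2)$.

(iii) Assume that $n$ is even and large; for odd $n$, add an isolated node that is known to the algorithm. With probability tending to one, a random $d$-regular undirected graph is $d$-connected (Wormald, 1981) and has edge expansion bounded away from zero (Bollobás, 1988). So, there are a constant $\varepsilon>0$ and a $d$-regular undirected graph $F$ such that $|ne_F(U)|\ge\max(d,\varepsilon|U|)$ whenever $1\le|U|\le n/2$. Let $G$ be a uniformly random relabeling of $F$. We may assume that $x=k/(n-1)\le1$.

Fix a test $A\perp_p B|S$ of order at most $k$. If the independence holds, then $A$ or $B$ lies in a connected set $U$ with $|U|\le n/2$ and $ne_G(U)\subseteq S$. A node of $F$ lies in at most $d^{2s}$ connected sets of size $s$, since each is traced by a walk around a spanning tree. Given the position of $A$ in $F$, any $b$ other positions all receive labels from $S$ with probability at most $x^b$, and likewise for $B$. Thus, the independence holds with probability at most

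$$2\sum_{s\ge1}d^{2s}x^{\max(d,\varepsilon s)}.$$

If $x^\varepsilon\le1/(2d^2)$, then the terms with $s\ge d/\varepsilon$ decrease geometrically. So, the probability is at most $cx^d$ for a constant $c$. After enlarging $c$, this holds for every $x$.

Fix the random bits of an algorithm that performs at most $T$ tests, and consider its run in which every answer is "dependent". The actual run differs from this one with probability at most $Tcx^d$. The output of this run is correct with probability at most $d/(n-1)$, which is the probability that $G$ contains a given edge. Hence, $Tcx^d+d/(n-1)\ge2/3$. $\square$

## 6 Beyond Independence Tests

Theorem 2 leaves open that another kind of method, such as score+search, could learn $G$ from marginals over $O(d)$ variables. We now rule this out.

Let $u=\lfloor(d+1)/2\rfloor$. Let $G'$ have all the undirected edges over $K=\{A,B,N_1,\dots,N_{u-1}\}$. Give each $N_i$ exactly $d-u$ private parents, and add $d-u$ nodes that are parents of both $A$ and $B$. Let $G$ result from removing $A-B$. Both graphs have degree $d$, and their number of nodes is

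$$m=u+1+u(d-u)=\lfloor(d+1)^2/4\rfloor+1.$$

We take $n=m$, since independent variables can be added afterwards. Call the nodes outside $K$ *roots*. The set $ch(P)$ of children of a root $P$ is $\{A,B\}$ or some $\{N_i\}$. Call a statement $X\perp Y|Z$ *saturated* if $X$ and $Y$ are nonempty and $X\cup Y\cup Z=V$.

**Lemma 7.** *The following hold, the first two in both $G$ and $G'$.*

*(a) A root $P$ and a node $X\in K\setminus ch(P)$ are separated by $Z$ iff $Z\cap ch(P)=\emptyset$.*

*(b) Two roots $P$ and $P'$ are separated by $Z$ iff $Z\cap ch(P)=\emptyset$ or $Z\cap ch(P')=\emptyset$.*

*(c) $A\perp_G B|Z$ iff $Z=V\setminus A\setminus B$.*

*Consequently, the separations of $G'$ are exactly the unsaturated separations of $G$.*

*Proof.* In (a) and (b), a route that starts at a root continues to one of its children. That child is internal to the route and has no children itself, so it is head-no-tail. This proves the if parts. For the converses, use $P\to Y-X$ in (a). In (b), use $P\to Y\leftarrow P'$ if $ch(P)=ch(P')$, and $P\to Y-Y'\leftarrow P'$ otherwise. Here, $Y$ and $Y'$ are children in $Z$, and none of these routes uses $A-B$.

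In (c), the if part is Lemma 1(ii). Any smaller $Z$ misses a common parent of $A$ and $B$ or fails to close some $N_i$. Either gives a $Z$-open route.

Thus, $G$ and $G'$ differ only in the saturated statement in (c). By (a) and (b), no two nodes are separated in $G'$ by all the others. By weak union, $G'$ has no saturated separation. $\square$

**Lemma 8.** *Some strictly positive distribution $p_0$ with finite state spaces is faithful to $G$.*

*Proof.* Call $W\subseteq V$ *admissible* if $|W|\ge2$, $W$ does not contain both $A$ and $B$, and every root in $W$ has a child in $W$. By Lemma 7, no two nodes of such a set are separated in $G$ by a set that contains the rest of $W$. By weak union,

$$\text{if }X\perp_G Y|Z,\text{ then no admissible }W\subseteq X\cup Y\cup Z\text{ meets both }X\text{ and }Y.\tag{2}$$

For $x\in\{-1,1\}^V$, let $\chi_W(x)$ be the product of the coordinates in $W$. We use two families of distributions.

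First, for each admissible $W$, take the distribution proportional to $1+\frac12\chi_W$. Its marginal over a set that does not contain $W$ is uniform. So, by (2), it satisfies all the separations of $G$. Moreover, any two nodes of $W$ are dependent given any set that contains the rest of $W$. The ends of an edge of $G$ form an admissible set, and so do the nodes of each route used for Lemma 7(a) and (b). Hence, this family exhibits every dependence between two nodes that $G$ requires, except those between $A$ and $B$.

Second, let $J$ be a single common parent of $A$ and $B$, or a set $N_i\cup pa_G(N_i)$. Take the distribution proportional to

$$(1+\tfrac12\chi_{A\cup J})(1+\tfrac12\chi_{B\cup J})=1+\tfrac12\chi_{A\cup J}+\tfrac12\chi_{B\cup J}+\tfrac14\chi_{A\cup B}.$$

It makes $A$ and $B$ dependent given any $Z$ with $J\not\subseteq Z$. These are the remaining dependences, by Lemma 7(c). Now, let $X\perp_G Y|Z$, and consider the marginal over $T=X\cup Y\cup Z$.

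**Case 1.** $J\subseteq T$. Up to a constant, the marginal is the product of those of the two factors whose variables are all in $T$. Since $A\cup J$ and $B\cup J$ are admissible, the independence follows from (2).

**Case 2.** $J\not\subseteq T$. The marginal is uniform or proportional to $1+\frac14\chi_{A\cup B}$. By Lemma 7(c), $\{A,B\}$ does not meet both $X$ and $Y$. So, the independence holds.

Finally, draw independently from all these distributions, and assign to each node the tuple of its values. An independence holds in this product iff it holds in every factor. So, the product is faithful to $G$. $\square$

**Theorem 4.** *There are strictly positive discrete distributions $p$ and $p'$ that are faithful to CGs of degree $d$ with different adjacencies, but have the same marginal over every set of $\lfloor(d+1)^2/4\rfloor$ variables.*

*Proof.* Fix an integer $q\ge1$ and a function $\sigma:\{1,\dots,q\}^V\to\{-1,1\}$. Give each node a value in $\{1,\dots,q\}\times\{-1,1\}$ according to

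$$\pi_\sigma(y,x)=(2q)^{-m}\left(1+\tfrac12\sigma(y)\chi_V(x)\right).$$

Every marginal of $\pi_\sigma$ over fewer than $m$ nodes is uniform. So, $\pi_\sigma$ satisfies all the unsaturated statements. The conditional mutual information of any saturated statement is the entropy of the uniform distribution minus that of $\pi_\sigma$. This equals $\log2-h(1/4)>0$, where $h$ is the binary entropy.

Let $p$ be the product of $p_0$ with the uniform distribution over the same space as $\pi_\sigma$, and let $p'=p_\sigma$ be the product of $p_0$ with $\pi_\sigma$. They agree on every $m-1$ variables. The former is faithful to $G$. The independences of the latter are the unsaturated separations of $G$, so it is faithful to $G'$ by Lemma 7. $\square$

Faithfulness alone allows arbitrarily weak dependences, so bounds on the sample size require a margin. Say that $p$ is *$\gamma$-faithful* to a CG if it is faithful to it and every nonzero conditional mutual information is at least $\gamma$. The lower bound below uses the random sign and collision argument from distribution testing (see Paninski, 2008).

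**Theorem 5.** *There is a $\gamma>0$, depending only on $d$, such that the following holds for $n\ge m$ and large $r$. Consider learning a CG of degree at most $d$, with probability at least $2/3$, from independent samples of a $\gamma$-faithful distribution with at most $r$ states per variable. Then, $\Omega(r^{(d+1)^2/8})$ samples are necessary, and $O\big((r^{(d-1)^2+2}+\log n)\log^2r\big)$ are sufficient.*

*Proof.* Let $\gamma$ be the minimum of $\log2-h(1/4)$ and the nonzero conditional mutual informations of $p_0$. Conditional mutual information is additive over products. So, $p$ and all the $p_\sigma$ are $\gamma$-faithful, whatever $q$ is. If $p_0$ has $r_0$ states per variable, take $q=\lfloor r/(2r_0)\rfloor$.

Compare $s$ samples from $p$ with $s$ samples from $p_\sigma$, where $\sigma$ is chosen once, uniformly at random. In both experiments, the $s$ vectors $y$ are independent and uniform. Given that they are distinct, their signs $\sigma(y)$ are independent and uniform, and the two experiments have the same distribution. Thus, the total variation distance between the experiments is at most $\binom s2q^{-m}$. A successful learner requires this distance to be at least $1/3$. So, $s=\Omega(r^{m/2})$, and $m/2>(d+1)^2/8$.

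For the upper bound, let $t=(d-1)^2+2$. By Hoeffding's inequality and a union bound, $O((r^t+\log n)/\delta^2)$ samples bring all the empirical marginals over at most $t$ variables within $L_1$ distance $\delta$ of the true ones, with probability at least $2/3$. For $\delta\le1/2$, their entropies are then accurate to within $\delta\log(r^t/\delta)$ (Cover and Thomas, 2006, Theorem 17.3.3). This is less than $\gamma/8$ if $\delta$ is a small enough constant divided by $\log r$. A conditional mutual information is a signed sum of four entropies. So, comparing its estimate with $\gamma/2$ answers every test in Table 1 correctly. $\square$

Since order $d+1$ suffices for Bayesian networks and LWF CGs, the same argument learns them from $O((r^{d+3}+\log n)\log^2r)$ samples. The exponent of $r$ is therefore at most linear in $d$ under the LWF interpretation, and quadratic under the AMP interpretation.

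## 7 Discussion

We have determined the exact order of the tests needed to learn an AMP CG of degree $d\ge4$, and the exponent of their number up to an additive two. The restriction on $d$ is needed, as order $(d-1)^2=4$ does not suffice for $d=3$. To see it, take a binary tree directed away from its root, with leaves $U_1,\dots,U_4$. Add the edges $U_i\to X_i$, and join the $X_i$ in an undirected cycle. Two different cycles give the same separations for $|Z|\le4$. If $Z$ closes at most one $X_i$, then each edge of either cycle has a $Z$-bypass in the other graph. If $Z$ closes two, then any two nodes outside $Z$ are joined by a $Z$-open path of directed edges.

Unlike Peña's algorithm, ours takes $d$ as input. This is necessary to attain order $(d-1)^2$. With $d$ common neighbors instead of $d-1$, the graph $G$ in Theorem 2 still has degree $d$, and distinguishing it from $G'$ takes order $d(d-1)$. An algorithm that is correct for all degrees must make that distinction.

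Our bounds are for fixed $d$. The constant hidden in Theorem 1 is $d^{O(d^2)}$, and the margin $\gamma$ in Theorem 5 depends on $d$. Theorems 2 and 3 apply to Gaussian distributions, but Theorem 4 has no Gaussian analogue, since a Gaussian distribution is determined by its pairwise marginals.

Two gaps remain. The optimal exponent of the number of tests at order $(d-1)^2$ lies between $d$ and $d+2$. The least size of the marginals that determine the CG up to triplex equivalence lies between $\lfloor(d+1)^2/4\rfloor+1$ and $(d-1)^2+2$. If the lower value is close to the truth, then other methods can work with about a quarter of the variables that independence tests must examine jointly.
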